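# How long can the MM-test iterate? Sharp limits for screening spatially variable genes from near-homogeneous starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MM-test of Wang et al. (2026) screens genes by running $T$ steps of a majorization–minimization algorithm on a quasi-likelihood mixture. Its selection consistency is known for $T$ up to about $r^{1/2}$, where $r$ is the neighborhood size. We determine how far this range can be extended. We assume the default negative binomial variance function, polynomially many genes with enough moments, neighborhoods with bounded overlap, and null genes of constant variance. The starting values have a fixed shape and lie at distance of order $r^{-\lambda}$, $\lambda>1/2$, from the homogeneous fit. For every such start, order $r^{1/2}\log r$ iterations can rank all null genes above all spatially variable genes. Orienting the start by the sign of a sample skewness extends consistency to $T=o(r)$ for sufficiently strong signals. It extends it to $T=o(r^{3/2})$ when the null genes have excess skewness bounded away from zero. Matching examples show that these exponents, and the signal exponent, are optimal for this class of starts. The proofs rest on explicit asymptotic formulas for the time the algorithm takes to leave the homogeneous fit, with any fixed number of components.

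## 1 Introduction

Identifying spatially variable genes (SVGs) is a preliminary step in detecting tissue domains from spatial transcriptomics data. Wang et al. (2026) approach it through a quasi-likelihood ratio. They lower each gene's estimated dispersion by an amount computed from local means over $r$ neighbors. They then fit a mixture by $T$ majorization–minimization (MM) steps and threshold the gain in quasi-likelihood. Their Theorem 1 gives selection consistency for
$$r^{\vartheta}(\log n)^2<T<r^{1/2-\varpi}\log n,$$
where $n$ is the number of spots, $\vartheta<1/2$ measures the weakness of the signal, and $\varpi>0$.

An upper limit on the amount of optimization is unusual for a likelihood ratio. It raises three questions:

- Does screening really fail when the algorithm runs longer?
- Can different starting values postpone the failure, and by how much?
- Which property of a gene decides when the failure occurs?

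In the testing literature, the closest relative of the MM-test is the EM-test (Li, Chen and Marriott, 2009). Its null theory concerns a fixed number of iterations in a correctly specified mixture. The effects studied here come from misspecified third and fourth moments, and they need a diverging number of iterations.

In the literature on algorithms, Rose, Gurewitz and Fox (1990) found that the homogeneous fit loses stability when the working variance falls below the data variance. Fukumizu and Amari (2000) connected singular parameters with plateaus in learning. Dwivedi et al. (2020) showed that fixed balanced and unbalanced weights give different convergence rates for overspecified EM. Wu and Zhou (2021) bounded the running time for symmetric two-component Gaussian mixtures. The preprint arXiv:2612.34252 treats Gaussian mixtures with free weights, including slow linearized escape from a saddle. To our knowledge, the nonlinear escape times below have not been computed before, and no lower bound was known for the MM-test.

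Section 2 introduces the relevant skewness and Section 3 describes the procedure. In Section 4, Theorem 1 gives matching positive and negative results for screening, under the regularity conditions and for the small starts described in the abstract. Theorems 2 and 3 explain these results through a majority rule. Consider the component that starts farthest out in the direction of the skewness. If its weight is at most one half, a skewed null gene leaves the homogeneous fit after order $r^{1/2}\log r$ steps. If its weight exceeds one half, this takes order $r^{3/2}$ steps. All proofs are in the appendices.

## 2 Motivation

Write $V(\mu;\phi)=\mu+\phi\mu^2$. For a distribution with mean $\mu$ and variance $V=V(\mu;\phi)$, define the *excess skewness*
$$\Gamma=\frac{\mathbb E(X-\mu)^3-V\,\partial_\mu V}{2V^{3/2}}.$$
It vanishes for the negative binomial law $\mathrm{NB}(\mu,\phi)$, but a quasi-likelihood model leaves it unrestricted.

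**Example 1.** Replace an $\mathrm{NB}(\mu,\phi)$ count by zero with probability $\pi\in(0,1)$. Comparing factorial moments shows that the numerator of $\Gamma$ for the resulting law is $-\pi(1-\pi)(1+\phi)\mu^3$. For a Poisson log-normal law with mean $\mu$ and dispersion $\phi$, it is $\phi^2(1+\phi)\mu^3$. Both of these standard expression models therefore have $\Gamma\ne0$.

A mixture can raise the quasi-likelihood of a null gene by fitting this skewness. The question is how soon the algorithm does so.

## 3 Model setup and the MM-test statistic

### 3.1 Model setup

We observe independent vectors $(x_{i1},\dots,x_{ip})$, $i\le n$, with nonnegative entries. Spot $i$ has a fixed unknown cluster label $k_i$, and $x_{ij}$ has law $F_{k_ij}$ with mean $\mu_{k_ij}$. Genes may be dependent. The set $S_0$ of null genes consists of those whose means agree across clusters, and $S_1$ is its complement. An auxiliary distance assigns to each spot a set $\mathfrak N(i)$ of $r$ nearest neighbors.

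### 3.2 MM-test statistic

We recall the procedure of Wang et al. (2026) for one gene. Let $\bar x$ and $\hat\tau$ be its sample mean and variance, and let $\hat\mu_i$ be its average over $\mathfrak N(i)$. With a fixed $m_\phi>0$, the working dispersion is
$$\hat\phi=\max\Big\{\frac{\hat\tau-\bar x-\sqrt r\,\hat\Delta}{\bar x^2},\,m_\phi\Big\},\qquad \hat\Delta=\frac1n\sum_i(\hat\mu_i-\bar x)^2 .$$

Put $\hat V=V(\bar x;\hat\phi)$ and $y_i=(x_i-\bar x)/\hat V^{1/2}$, and let $\langle\cdot\rangle$ denote the sample average. The working mixture has $J\ge2$ components, with weights $\alpha_k$ and means $\bar x+\hat V^{1/2}u_k$. In these units, the variance function and the quasi-density ratio are
$$\tilde V(u)=\frac{V(\bar x+\hat V^{1/2}u;\hat\phi)}{\hat V}=1+au+bu^2,\qquad R(y,u)=\exp\int_0^u\frac{y-z}{\tilde V(z)}\,dz .$$
Write $\bar R(y)=\sum_k\alpha_kR(y,u_k)$ and $\ell=2\langle\log\bar R\rangle$. One MM step is
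$$\alpha_k^+=\alpha_k\langle R(y,u_k)/\bar R\rangle,\qquad u_k^+=\frac{\langle yR(y,u_k)/\bar R\rangle}{\langle R(y,u_k)/\bar R\rangle}.\tag{1}$$
If $\ell_T$ is the value of $\ell$ after $T$ steps, the statistic is $\mathrm{MM}^{(T)}=n\ell_T$. The selected set is $\hat S_1(t_n)=\{j:\mathrm{MM}_j^{(T)}\ge t_n\}$.

Let $P_m(y)=\partial_u^mR(y,0)$, a monic polynomial of degree $m$ (cf. Morris, 1982). Three sample quantities govern the iteration:
$$\varepsilon=\langle P_2\rangle=\hat\tau/\hat V-1,\qquad \gamma=\tfrac12\langle P_3\rangle,\qquad \kappa=\langle P_4\rangle .$$
The spatial signal enters through $\varepsilon$. For a null gene, $\varepsilon\approx r^{-1/2}$ and $\gamma\approx\Gamma$, while $\kappa$ plays the role of an excess kurtosis.

### 3.3 Starting values

The main text of Wang et al. (2026) does not specify the starting values, so we treat a class of them. A *shape* is a pair $(\alpha,v)$, not depending on $n$, with positive weights summing to one, $v_1<\dots<v_J$, and $\sum_k\alpha_kv_k=0$. A *start* uses the weights $\alpha_k$ and the means
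$$\bar x+r^{-\lambda}v_k,\qquad \lambda>1/2\text{ fixed}.$$
It may use one shape when $\gamma\ge0$ and another when $\gamma<0$.

The *leading weight* of a start is the smaller of $\alpha_J$ in the first shape and $\alpha_1$ in the second. A start that ignores the sign of $\gamma$ has leading weight at most $1/2$.

The *oriented start* has two components. It puts weight $2/3$ on the upper one when $\gamma\ge0$, and on the lower one otherwise.

## 4 Theoretical properties

We use three conditions. The first two are our formalization of assumptions that the main text of Wang et al. (2026) describes in words, together with an overlap condition. The third is imposed only where stated.

**Condition 1 (regularity).**

- $r=\lfloor n^\beta\rfloor$ with $0<\beta<1$, and $p\le n^\omega$.
- The laws $F_{kj}$ have uniformly bounded $q$th moments, where $q>12(\omega+1)/(1-\beta)$.
- Their variances are $V(\mu_{kj};\phi_{kj})$, with $(\mu_{kj},\phi_{kj})$ in a fixed compact subset of $(0,\infty)\times(m_\phi,\infty)$.
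- A null gene has the same variance in all clusters.
- Every spot belongs to $O(r)$ neighborhoods.

The last requirement holds for Euclidean distances between distinct points in any fixed dimension, by the cone argument of Stone (1977).

**Condition 2 (signal).** Let $\Delta_j$ be the value of $\hat\Delta$ when each $x_{ij}$ is replaced by its mean. For a given $\vartheta\in(-1/2,1/2)$, every $j\in S_1$ has $\sqrt r\,\Delta_j\ge r^{-\vartheta}$.

Thus $\vartheta$ is the exponent of the dispersion correction. The endpoint $1/2$ is the noise level, and $-1/2$ corresponds to signals of constant size.

**Condition 3 (skewed nulls).** The pooled distributions of the null genes have $|\Gamma|$ bounded away from zero.

Fix a start, a value of $\vartheta$, and a sequence $T=T_n$. We call the test *consistent* if there are deterministic thresholds $t_n$ such that $\mathbb P\{\hat S_1(t_n)=S_1\}\to1$ for every model sequence satisfying the conditions.

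We call it *reversible* if, for any numbers of genes $1\le\#S_1<p\le n^\omega$, there are count models with two domains on a planar grid that satisfy the conditions and have
$$\mathbb P\Big\{\max_{j\in S_1}\mathrm{MM}_j^{(T)}<\min_{j\in S_0}\mathrm{MM}_j^{(T)}\Big\}\to1 .$$
In such a model, any threshold that selects one SVG selects every null gene. This includes thresholds chosen by knockoffs.

**Theorem 1.** *Work under Conditions 1–2 with the starts of Section 3.3, and fix $\eta\in(0,1)$.*

1. *Every start is consistent if $T\le(1-\eta)(\lambda-\frac12)r^{1/2}\log r$.*
2. *A start with leading weight below $1/2$ is reversible if $T\ge(1+\eta)(\lambda-\frac12)r^{1/2}\log r$. For leading weight $1/2$, the same holds with $\lambda-\frac14$ in place of $\lambda-\frac12$. Both statements remain true under Condition 3.*
3. *The oriented start is consistent if $T=o(r)$ and $\vartheta<1/3$. Under Condition 3, it is consistent if $T=o(r^{3/2})$, for every $\vartheta<1/2$.*
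4. *Every start is reversible if $T/r\to\infty$, and also if $T/(r^{1/2}\log r)\to\infty$ and $\vartheta>1/3$. Under Condition 3, every start is reversible if $T/r^{3/2}\to\infty$.*

Theorem 1 shows that the exponent $1/2$ in Wang et al. (2026) cannot be raised by any start in our class that ignores skewness. For equal weights and $J\ge3$, it also gives the exact constant. The negative statements cover arbitrarily large $T$, so further iteration does not repair the ranking. The best that these starts can achieve is summarized below.

| Number of iterations | Conditions 1–2 | Conditions 1–3 |
|---|---|---|
| $T\ll r^{1/2}\log r$ | consistent | consistent |
| $r^{1/2}\log r\ll T\ll r$ | consistent if $\vartheta<1/3$, reversible if $\vartheta>1/3$ | consistent |
| $r\ll T\ll r^{3/2}$ | reversible | consistent |
| $T\gg r^{3/2}$ | reversible | reversible |

The next two theorems are deterministic. They apply to (1) whenever $\tilde V=1+au+bu^2$ is positive inside the range of the data and
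$$|a|\le M,\qquad 0\le b\le M,\qquad \langle y^6\rangle\le M.\tag{2}$$
They therefore also cover the normal and quasi-Poisson variance functions. Consider a sequence of such samples, started at $(\alpha,\delta v)$ for a fixed shape, with
$$0<\varepsilon\to0,\qquad \varepsilon^M\le\delta\to0 .$$
After reflecting the data and the start if necessary, take $\gamma>0$. Define the *escape time* $T_c=\min\{t:\ell_t\ge c\}$. Since $\ell_t$ is nondecreasing, the statistic is at least $cn$ from then on. The conclusions hold for each fixed $c\in(0,c_0]$, where $c_0>0$ depends only on $M$, the shape, and the assumed lower bound on $\gamma$ or $\kappa$.

**Theorem 2.** *If $\alpha_J<1/2$ and $\gamma$ is bounded away from zero, then*
$$T_c=\frac1\varepsilon\log\Big(1+\frac{\varepsilon\,I(\alpha,v)}{\gamma\delta}\Big)+o\Big(\frac1{\varepsilon+\delta}\Big),\qquad I(\alpha,v)=\int_0^{1/v_J}\prod_{k=1}^J(1-xv_k)^{-2\alpha_k}\,dx .$$

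The constant $I$ is an integral of Schwarz–Christoffel type, and it is finite exactly when $\alpha_J<1/2$. If $\delta\gg\varepsilon$, then $T_c\sim I/(\gamma\delta)$. For such larger starts the escape time is, to first order, independent of the spatial signal.

**Theorem 3.** *Suppose that $\delta=O(\varepsilon/\gamma)$.*

1. *If $\alpha_J=1/2$ and $\gamma$ is bounded away from zero, then $T_c=\varepsilon^{-1}\{\log(\sqrt\varepsilon/\delta)+O(1)\}$.*
2. *Let $\zeta_0=2\alpha_J-1>0$. Assume either that $\gamma$ is bounded away from zero, or that $\gamma\to0$, $\varepsilon=o(\gamma^2)$ and $\liminf\kappa>0$. Then*
$$T_c\sim\frac{6\gamma^2}{\varepsilon^3}\Big\{\log\frac1{1-\zeta_0^2}-\zeta_0^2\Big\}.$$
*Moreover, $\ell_t=O(\varepsilon^3/\gamma^2)$ whenever $t=o(\gamma^2/\varepsilon^3)$.*

In the second case, all components except the leader merge, and the means settle at an equilibrium. The weights then drift slowly until the leader loses its majority. With $\varepsilon\approx r^{-1/2}$, constant skewness gives the scale $r^{3/2}$. Skewness just above $r^{-1/4}$ gives the scale $r$.

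## 5 Discussion

Early stopping is necessary for the distribution-free guarantee of the MM-test, at least for the starts considered here. A null gene can gain quasi-likelihood of order $n$, and the test works because SVGs gain it sooner. One bit of information about each gene, the sign of $\gamma$, widens the admissible range of $T$ by a power of $r$.

These limits concern the MM-test and do not restrict other screening methods. They are asymptotic, and we report no numerical experiments. We have not treated starts far from the homogeneous fit, weights that vary with $n$, or the boundary cases of Theorem 1.

## Appendix A. Local analysis

Throughout Appendices A–C, (2) holds and $\varepsilon>0$. The letters $c,C$ denote positive constants that may change from line to line.

Let $m_j=\sum_k\alpha_ku_k^j$, $\sigma=\sqrt{m_2}$ and $\varsigma=m_3/\sigma^3$. Every iterate has $m_1=0$, because $\sum_k\alpha_k^+u_k^+=\langle y\rangle=0$. A state is *local* if its weights are at least a fixed $\alpha_*>0$ and $\sigma$ is below a sufficiently small constant. Constants may depend on $\alpha_*$. A direction $(\dot\alpha,\dot u)$ is *tangent* if it preserves $\sum_k\alpha_k=1$ and $m_1=0$ to first order.

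Put $\psi(z)=\langle R(y,z)/\bar R\rangle$ and $F=\tilde V\psi'/\psi$. Then (1) reads
$$\alpha_k^+=\alpha_k\psi(u_k),\qquad u_k^+=u_k+F(u_k).$$
Let $d$ be the Euclidean length of this step. The following expansion in the moments of the mixing law is in the spirit of Katsevich and Bandeira (2023).

**Lemma 1.** *We have $B:=\langle P_2^2\rangle=\kappa+2(1+b)+O(|\gamma|+\varepsilon)$. At a local state, for $\min_ku_k\le z\le\max_ku_k$,*
$$\ell=\varepsilon m_2+\tfrac23\gamma m_3+\tfrac1{12}\kappa m_4-\tfrac14Bm_2^2+O(\sigma^5),\tag{3}$$
$$\psi(z)-1=\tfrac12\varepsilon(z^2-m_2)+\tfrac13\gamma(z^3-m_3)-\gamma m_2z+O(\varepsilon\sigma^3+\sigma^4),\tag{4}$$
$$F(z)=\varepsilon z+\gamma(z^2-m_2)+O(\varepsilon\sigma^2+\sigma^3),\tag{5}$$
$$F'(z)=\varepsilon+2\gamma z+\tfrac12\kappa z^2-\tfrac12Bm_2+O(\varepsilon\sigma+|\gamma|\sigma^2+\sigma^3).\tag{6}$$
*The remainder in (3) has derivative $O(\sigma^5)$ in tangent directions with $\dot\alpha=O(1)$ and $\dot u=O(\sigma)$. For every tangent direction,*
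$$\ell^+-\ell\ge cd^2,\qquad |\dot\ell|\le Cd\,\|(\dot\alpha,\dot u)\|.\tag{7}$$
*Finally, $\ell^+\ge\ell$ at every state.*

*Proof.* Differentiating $\tilde V\partial_uR=(y-u)R$ at zero gives
$$P_{m+1}=(y-am)P_m-m\{1+b(m-1)\}P_{m-1},\qquad P_0=1,\quad P_1=y.$$
This yields $\langle yP_2\rangle=2\gamma+2a\varepsilon$ and the formula for $B$.

We have $\log R(y,z)=y\theta(z)+O(1)$ with $\theta$ increasing. Hence $R(y,z)/\bar R(y)\le C$ for $z$ between the extreme means, uniformly in $y$. Derivatives of order $m\ge1$ in $(z,u)$ of this ratio and of $\log\bar R$ are therefore bounded by $C(1+|y|)^m$. The same is true after one further derivative in $\alpha$.

Taylor's theorem along the ray from $0$ to $(z,u)$ now applies, with remainders controlled by (2). Insert the series $R=\sum_j z^jP_j/j!$ and $\bar R=1+\sum_{j\ge2}m_jP_j/j!$. We obtain (3), its derivative bound, (4), and
$$\psi'=\varepsilon z+\gamma z^2-(\gamma+a\varepsilon)m_2+O(\sigma^3),\qquad \psi''=\varepsilon+2\gamma z+\tfrac12\kappa z^2-\tfrac12Bm_2+O(\sigma^3).$$
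These imply (5) and (6).

By Jensen's inequality, at any state,
$$\frac{\ell^+-\ell}2\ge\sum_k\alpha_k^+\log\frac{\alpha_k^+}{\alpha_k}+\sum_k\alpha_k^+\int_{u_k}^{u_k^+}\frac{u_k^+-z}{\tilde V(z)}\,dz\ge0.$$
At a local state, the middle expression is at least $cd^2$. Direct differentiation gives
$$\dot\ell=2\sum_k\dot\alpha_k\frac{\alpha_k^+-\alpha_k}{\alpha_k}+2\sum_k\dot u_k\frac{\alpha_k^+(u_k^+-u_k)}{\tilde V(u_k)},$$
which completes (7). ∎

By (6), $F'>-1$, so local steps preserve the order of the means. Define
$$\sigma_*=\varepsilon/\sqrt{\gamma^2+\varepsilon},\qquad \delta_t=\delta(1+\varepsilon)^t .$$
Note that $c\varepsilon\le\sigma_*\le\sqrt\varepsilon$. The next lemma does not need $\varepsilon$ to be small.

**Lemma 2 (linear phase).** *There is $c_1>0$ such that, while $\delta_t\le c_1\sigma_*$,*
$$u^{(t)}=\delta_t\{v+O(\delta_t/\sigma_*)\},\qquad \alpha^{(t)}=\alpha+O(\delta_t^2),\qquad \ell_t\asymp\varepsilon\delta_t^2 .$$
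*If $\delta\le c_1\sigma_*$, then $\ell_t\ge c\,\varepsilon\min(\delta_t,\sigma_*)^2$ for all $t$.*

*Proof.* Use induction on $t$. By (5), the accumulated error in $u^{(t)}/\delta_t$ is at most
$$C\sum_{i<t}\{(|\gamma|+\varepsilon)\delta_i+\delta_i^2\}\le C\delta_t/\sigma_* .$$
By (4), the weights move by at most $C\sum_{i<t}\varepsilon\delta_i^2\le C\delta_t^2$. For small $c_1$ the induction closes, and the first term of (3) dominates. The last claim follows from the monotonicity of $\ell$ and the boundedness of $\varepsilon$. ∎

**Lemma 3 (the oriented start).** *For the oriented start, with $\varepsilon$ small and $\delta\le c_1\sigma_*$,*
$$\ell_t\le C\frac{\varepsilon^3}{\gamma^2+\varepsilon}\qquad\text{for all }t\le c\,\frac{\gamma^2+\varepsilon}{\varepsilon^3}.$$

*Proof.* By reflection, take $\gamma\ge0$. For two components, $m_4=(1+\varsigma^2)\sigma^4$. While $\alpha_2\in[0.6,0.75]$, we have $\varsigma<0$ and $1/6\le\varsigma^2\le4/3$. Since $B\ge0$, the quartic terms in (3) then satisfy
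$$\Big\{\frac B{12}(\varsigma^2-2)-\frac{(1+b)(1+\varsigma^2)}6+O(\gamma+\varepsilon)\Big\}\sigma^4\le\Big\{-\frac16+O(\gamma+\varepsilon)\Big\}\sigma^4 .$$
At local states with such weights, it follows that
$$0<\ell_0\le\ell\le\varepsilon\sigma^2-c(\gamma\sigma^3+\sigma^4).$$
Hence $\sigma\le C\sigma_*$ and $\ell\le C\varepsilon\sigma_*^2$. The next step has length $O(\varepsilon)$, so the next state is local too.

By (7) and the Cauchy–Schwarz inequality, the first $t$ steps have total length at most $C\sqrt{t\ell_t}$. Thus $\alpha_2$, which starts at $2/3$, stays in $[0.6,0.75]$ for $t\le c/(\varepsilon\sigma_*^2)$. ∎

To force escape we use two tangent directions. The dilation $\mathcal D$ has $\dot\alpha=0$ and $\dot u=u$. With $z_k=u_k/\sigma$, the direction $\mathcal X$ has
$$\dot\alpha_k=-\alpha_kz_k,\qquad \dot u_k=\sigma(4+\varsigma z_k+2z_k^2)/6 .$$
Substitution shows that
$$\mathcal Xm_1=\mathcal Xm_2=0,\qquad \mathcal Xm_3=(2+\varsigma^2/2)\sigma^3.\tag{8}$$
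So the third moment of the mixing law can always be raised while the first two stay fixed.

We also use a summation familiar from Łojasiewicz arguments (Absil, Mahony and Andrews, 2005). Consider local steps that start at $\ell\ge l>0$, end at $\ell<c_0$, and satisfy $d\ge\Lambda(\ell)$ for an increasing positive function $\Lambda$. Their number and their total length are at most, respectively,
$$\sum_x\Big\{1+\frac{Cx}{\Lambda(x)^2}\Big\}\qquad\text{and}\qquad C\sum_x\frac x{\Lambda(x)}+C\sqrt{c_0},\tag{9}$$
where $x$ runs over the values $l,2l,4l,\dots$ below $c_0$.

To see this, take the steps that start in $[x,2x)$. All but the last gain at most $x$ in total, and each gains at least $cd\Lambda(x)$. The last has length at most $C\sqrt{\ell^+}$, and these final values $\ell^+$ lie in distinct dyadic ranges.

**Lemma 4 (escape).** *Let $\gamma$ be bounded below by a positive constant. Suppose that an iterate has weights at least $2\alpha_*$ and value $\ell=l>0$, and that $\sigma$ and $\varepsilon^3/l$ are sufficiently small. Then $\ell$ reaches a fixed $c_0>0$ within $C(\varepsilon^3/l^2+l^{-1/2})$ further steps.*

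*Proof.* At local states, (3) and (8) give $\mathcal X\ell\ge c\sigma^3$. Hence $d\ge c\sigma^3$ by (7). Also $\mathcal D\ell=3\ell-\varepsilon\sigma^2+O(\sigma^4)$ and $|\mathcal D\ell|\le C\sigma d$. Together these give $\ell\le C(\varepsilon d^{2/3}+d^{4/3})$, that is,
$$d\ge c\min\{(\ell/\varepsilon)^{3/2},\ \ell^{3/4}\}.$$
By (9), the path has length at most $C\{(\varepsilon^3/l)^{1/2}+c_0^{1/4}\}$ while $\ell<c_0$. It therefore stays local, and (9) bounds the number of steps as claimed. ∎

## Appendix B. Proof of Theorem 2

### B.1 The limiting equation

Assume that $\gamma>0$ and $h:=\varepsilon+\gamma\delta=o(\gamma^2)$. This holds in every case of Theorems 2 and 3. It suffices to argue along subsequences, so let $\varepsilon/h\to\nu\in[0,1]$.

Put $z=\gamma u/h$. While $z$ is bounded, (5) is an Euler step of size $h$, with error $o(h)$, for
$$\dot z_k=\nu z_k+z_k^2-\sum_i\alpha_iz_i^2.\tag{10}$$
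By (4), the weights move by only $O(h^2/\gamma^2)=o(1)$ in $O(1/h)$ steps. By Gronwall's inequality, the iterates converge to the solution of (10) on compact subsets of its interval of existence.

If $\nu<1$, the initial value is $(1-\nu)v$. If $\nu=1$, we first run the linear phase until the time $t_0$ at which $\gamma\delta_t/\varepsilon$ reaches a small fixed $\eta$. Since $\delta\ge\varepsilon^M$,
$$\varepsilon t_0=\log\{\eta\varepsilon/(\gamma\delta)\}+o(1).\tag{11}$$
By Lemma 2, along a further subsequence, the initial value at $t_0$ is $\eta v'$. Here $v'=v+O(\eta)$ is centered and strictly ordered.

Identical Riccati equations with a common forcing evolve by Möbius maps. This idea is known from coupled oscillators (Watanabe and Strogatz, 1994; Marvel, Mirollo and Strogatz, 2009), and here it gives a closed form. For a centered, strictly ordered initial value $z^0$, set
$$A(x)=\prod_k(1-xz_k^0)^{2\alpha_k},\qquad Q_k(x)=\frac{z_k^0}{1-xz_k^0},\qquad \bar Q=\sum_k\alpha_kQ_k .$$
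Then $Q_k'=Q_k^2$ and $A'=-2\bar QA$. Differentiation shows that (10) is solved by
$$z_k(\tau)=e^{\nu\tau}A(x)\{Q_k(x)-\bar Q(x)\},\qquad \int_0^x\frac{dx'}{A(x')}=\frac{e^{\nu\tau}-1}\nu,\tag{12}$$
where the last expression is read as $\tau$ if $\nu=0$. Letting $x\uparrow1/z_J^0$ gives three cases.

- **(a)** If $\alpha_J<1/2$, the solution blows up at time $\nu^{-1}\log\{1+\nu I(\alpha,z^0)\}$. Moreover, $(z_J+z_1)/(z_J-z_1)\to1-2\alpha_J$.
- **(b)** If $\alpha_J=1/2$ and $\nu>0$, then $AQ_J$ has a positive limit and $A$ decays doubly exponentially in $\tau$. Hence $z_J-z_1\to\infty$ and $z_{J-1}-z_1\to0$.
- **(c)** If $\alpha_J>1/2$ and $\nu>0$, the integral in (12) is asymptotic to $1/\{(2\alpha_J-1)AQ_J\}$. Hence $z_J-z_1\to\nu/(2\alpha_J-1)$ and $z_{J-1}-z_1\to0$.

### B.2 Completion of the proof

On compact intervals before the blow-up in (a), $\sigma=O(h)$ and so $\ell\to0$.

Write $g=u_J-u_1$ and $\rho=(u_J+u_1)/g$. For any large $L$, case (a) provides a time, within $1/(Lh)$ steps of the blow-up time, at which
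$$g\ge Lh,\qquad g=o(1),\qquad \rho\ge\rho_0:=(1-2\alpha_J)/2 .$$
Since $\sum_k\alpha_k(u_J-u_k)(u_k-u_1)\ge0$, we have $m_2\le-u_1u_J$; this is the inequality of Bhatia and Davis (2000). From that time on, (5) gives
$$g^+=g(1+\varepsilon+\gamma\rho g)+O(g^3),\qquad (\rho g)^+\ge\rho g(1+\varepsilon+\gamma\rho g)-Cg^3 .$$
Thus $\rho^+\ge\rho-Cg^2$, and $g^+\ge g+cg^2$ as long as $\rho\ge\rho_0/2$ and $g$ is small.

Until $g$ reaches a small constant $g_1$, the sum of $g^2$ over these steps is at most $Cg_1$. So $\rho$ stays above $\rho_0/2$, and by (4) the state stays local. The value $g_1$ is reached within $C/(Lh)$ steps. The next step has length at least $cg_1^2$, so (7) and $\ell_0=o(1)$ give $\ell\ge c_0$. None of these constants depends on $L$.

Letting $L\to\infty$ identifies $T_c$ with the blow-up time, up to $o(1/h)$. For $\nu<1$ this is the stated formula, because $I(\alpha,\cdot)$ is homogeneous of degree $-1$. For $\nu=1$, adding (11) gives
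$$\varepsilon T_c=\log\frac{\varepsilon\{\eta+I(\alpha,v')\}}{\gamma\delta}+o(1).$$
Now let $\eta\to0$ and use the continuity of $I$ at strictly ordered vectors. ∎

## Appendix C. Proof of Theorem 3

Since $\delta=O(\varepsilon/\gamma)$, we have $\nu>0$ in Appendix B.1. For the current state, write
$$g=u_J-u_1,\qquad w=u_{J-1}-u_1,\qquad \zeta=2\alpha_J-1 .$$
Centering gives $u_J=(1-\alpha_J)g+O(w)$ and $u_k=-\alpha_Jg+O(w)$ for $k<J$. By (5),
$$g^+/g=1+\varepsilon-\gamma\zeta g+O(\gamma w+\varepsilon g+g^2).\tag{13}$$

### C.1 Leading weight one half

Fix $L$ large and $\eta$ small. By (b) and (11), at a time $\varepsilon^{-1}\{\log(\varepsilon/\delta)+O(1)\}$ we have
$$L\varepsilon\le g=O(\varepsilon),\qquad w\le\eta\varepsilon,\qquad \zeta=O(\varepsilon^2).$$
Until $g$ reaches $\eta\sqrt\varepsilon$, three facts hold by joint induction.

- By (6), $F'\le-\varepsilon$ on $[u_1,u_{J-1}]$. Hence $w^+\le(1-\varepsilon)w$.
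- By (4), the weights have moved by $O(\varepsilon^2+g^3/\varepsilon)$ in total. Hence $|\zeta|\le g$.
- By (13), $g^+/g=1+\varepsilon+O(w+g^2)\ge1+\varepsilon/2$.

The errors $w+g^2$ have a bounded sum, so this phase takes $\varepsilon^{-1}\{\log(\varepsilon^{-1/2})+O(1)\}$ steps. At its end, $m_3=O(g^4+wg^2)$, and (3) gives $\ell\asymp\varepsilon^2$. Lemma 4 adds $O(1/\varepsilon)$ steps. This proves part 1.

### C.2 The slow phase

Let $\zeta_0>0$ and put $\xi=\gamma\zeta g/\varepsilon$. Apply (c) at a time $\tau$ that diverges sufficiently slowly. After $o(\gamma^2/\varepsilon^3)$ steps, we then have
$$\xi=1+o(1),\qquad w=o(\varepsilon/\gamma),$$
and the weights have moved by $o(1)$.

Fix a small $\eta>0$. We show by induction that the two displayed relations persist while $\zeta\ge\eta$. By (4), each step changes $\zeta$ by $O(\varepsilon^3/\gamma^2)=o(\varepsilon)$. Hence (13) gives
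$$\xi^+=\xi\{1+\varepsilon(1-\xi+o(1))\},$$
which keeps $\xi=1+o(1)$. By (6), $F'=-(1+o(1))\varepsilon/\zeta$ on $[u_1,u_{J-1}]$, so $w$ does not increase.

To leading order, with $P=\alpha_J(1-\alpha_J)=(1-\zeta^2)/4$, we have $m_2=Pg^2$, $m_3=-P\zeta g^3$ and $\varepsilon=\gamma\zeta g$. Substituting in (4),
$$\psi(u_J)-1\sim\gamma(1-\alpha_J)g^3\Big\{-\frac{1-4P}2+\frac{1-3P}3-P\Big\}=-\frac{\gamma(1-\alpha_J)g^3}6 .$$
The values $\psi(u_k)-1$ for $k<J$ agree to leading order, and $\sum_k\alpha_k\{\psi(u_k)-1\}=0$. So all the other weights increase, and the state remains local. This closes the induction. The last display and (3) give
$$\zeta^+-\zeta\sim-\frac{\varepsilon^3}{12\gamma^2}\,\frac{1-\zeta^2}{\zeta^3},\qquad \ell\sim\frac{\varepsilon^3}{12\gamma^2}\,\frac{1-\zeta^2}{\zeta^2}.\tag{14}$$

Therefore $\zeta$ reaches $\eta$ at a time
$$t_\eta\sim\frac{12\gamma^2}{\varepsilon^3}\int_\eta^{\zeta_0}\frac{x^3}{1-x^2}\,dx,\qquad\text{with}\qquad l:=\ell_{t_\eta}\sim\frac{\varepsilon^3(1-\eta^2)}{12\gamma^2\eta^2}.$$
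By monotonicity, this proves the bound on $\ell_t$ in part 2, and it shows that $T_c\ge t_\eta$. It remains to prove
$$T_c-t_\eta\le(C\eta^2+o(1))\,\gamma^2/\varepsilon^3,\tag{15}$$
with $C$ independent of $\eta$. Letting $\eta\to0$ and evaluating the integral then completes the proof. If $\gamma$ is bounded away from zero, (15) follows from Lemma 4.

### C.3 Escape with vanishing skewness

Now let $\gamma\to0$, with $\kappa$ bounded below by a positive constant. Define
$$\chi(\varsigma)=\kappa(\varsigma^2-2)/12-(1+b)/2 .$$
Choose $\bar\alpha\in(0,1/10)$ so that $\chi\ge2$ for every two-point law whose upper weight is at most $3\bar\alpha$. Let $\alpha_*$ be the smaller of $\bar\alpha$ and one quarter of the least initial weight. Then choose small constants $\eta_0,\sigma_1,c_0$, in that order, and take $\eta\le\eta_0$.

We show by induction that, from time $t_\eta$ and while $\ell<c_0$,
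$$\sigma\le\sigma_1,\qquad \zeta\le3\eta_0,\qquad \alpha_J\ge\bar\alpha,\qquad \min_k\alpha_k\ge\alpha_*,\qquad w\le w_{t_\eta}.\tag{16}$$
Under (16), a step changes each weight by less than $\min(\eta_0,\bar\alpha)/2$, and it at most doubles $\sigma$.

Since $\ell\ge l$, (3) forces $\sigma\ge c\eta_0^{-2/3}\varepsilon/\gamma$. Thus $\varepsilon/(\gamma\sigma)$ is as small as we wish, and $w=o(\sigma)$. The mixing law is therefore asymptotically a two-point law, with $\varsigma=-2\zeta/\sqrt{1-\zeta^2}+o(1)$.

Two-point laws satisfy $m_4=m_2^2+m_3^2/m_2$, and $\mathcal X$ is tangent to the set of such laws. By continuity, Lemma 1 and (8) give
$$\ell=\varepsilon\sigma^2+\tfrac23\gamma\varsigma\sigma^3+\{\chi(\varsigma)+o(1)+O(\sigma)\}\sigma^4,\tag{17}$$
$$\mathcal X\ell=(2+\varsigma^2/2)\big(\tfrac23\gamma\sigma^3+\tfrac16\kappa\varsigma\sigma^4\big)+\{o(1)+O(\sigma)\}\sigma^4.\tag{18}$$

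*The step length.* If $\varsigma\ge1$, then (18) is at least $c(\gamma\sigma^3+\sigma^4)$. Otherwise $-7\eta_0\le\varsigma<1$, so $\chi\le-1/2$. Positivity of (17) then forces $\sigma\le3\gamma$, and (18) satisfies the same bound. Hence
$$d\ge c(\gamma\sigma^3+\sigma^4)\ge c\ell.\tag{19}$$
If $\sigma>\sigma_1/2$, the next step gains at least $c\sigma_1^8\ge c_0$. So the first bound in (16) persists while $\ell<c_0$.

*The upper bound on $\zeta$.* Suppose that $\zeta\in[2\eta_0,3\eta_0]$. The quartic term in (17) is negative. Maximizing the other two terms over $\sigma$ gives $\ell\le\varepsilon^3/(3\gamma^2\varsigma^2)<l$, which is impossible. The steps are too short to cross this interval.

*The lower bound on $\alpha_J$.* When $\alpha_J\le3\bar\alpha$, all three terms of (17) are positive. We then have $\ell\ge\sigma^4$ and, by Lemma 1, $\mathcal D\ell\ge\ell$. Thus $d\ge c\ell/\sigma\ge c\ell^{3/4}$. By (9), all such steps together have length at most $Cc_0^{1/4}<\bar\alpha$. So $\alpha_J$ stays above $\bar\alpha$.

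*The merged components.* For $z\in[u_1,u_{J-1}]$, we have $z\le-c\sigma$ and
$$z^2-m_2=\alpha_J\zeta g^2+o(\sigma^2)\le C\eta_0\sigma^2 .$$
By (6) and the formula for $B$, it follows that $F'(z)\le-c(\gamma\sigma+\sigma^2)$. Hence $w$ does not increase, and the sum of $w(\gamma\sigma+\sigma^2)$ over the steps is at most $Cw_{t_\eta}=o(1)$.

For $k<J$, one step changes $\log(\alpha_k/\alpha_1)$ by at most $Cw\sup|F|\le Cw(\gamma\sigma+\sigma^2)$. These log-ratios therefore change by $o(1)$ in total. Since $1-\alpha_J\ge1/3$, all weights stay above $\alpha_*$.

This proves (16). By (19) and (9), $\ell$ reaches $c_0$ within $C/l$ further steps, which is (15). ∎

## Appendix D. Proof of Theorem 1

### D.1 The sample quantities

We use the inequalities of Whittle (1960). For independent centered $e_i$ and $m\ge2$,
$$\Big\|\sum_i e_i\Big\|_m\le C_m\sqrt n\max_i\|e_i\|_m,\qquad \|e^\top Ge-\mathbb E\,e^\top Ge\|_m\le C_m\|G\|_F\max_i\|e_i\|_{2m}^2 .$$
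All statements below hold simultaneously over genes, with probability tending to one.

Apply the first inequality with $m=q/6$. Since $pn^{-q/12}\to0$, the first six sample moments converge uniformly to the pooled moments. Hence (2) holds, $\hat V\asymp1$, and $\delta\asymp r^{-\lambda}$.

Let $W$ be the neighborhood averaging matrix and $H$ the centering matrix, and put $G=HW^\top WH$. Then $n\hat\Delta=x^\top Gx$ and $\operatorname{tr}G=n/r-1$. The row and column sums of $W$ are bounded, so $\|G\|_{\rm op}\le C$ and $\|G\|_F^2\le Cn/r$.

Apply the second inequality with $m=q/2$. Since $p(r/n)^{q/4}\to0$, null genes have $\hat\Delta=(1+o(1))\hat\tau/r$. For all genes, the triangle inequality gives $|\hat\Delta^{1/2}-\Delta_j^{1/2}|\le Cr^{-1/2}$. The pooled dispersions exceed $m_\phi$ by a constant. Therefore
$$\varepsilon=(1+o(1))r^{-1/2}\ \text{ on }S_0,\qquad \varepsilon\ge\varepsilon_1:=c\,r^{-\max(\vartheta,0)}\ \text{ on }S_1.\tag{20}$$
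On $S_0$ we also have $\gamma=\Gamma+o(1)$. If the moments of every order are bounded, the same argument improves this error to $O(n^{-1/3}+r^{-1/2})=o(r^{-1/4})$.

### D.2 Consistency

For part 1, put $D_T=r^{-\lambda}\{1+(1+\eta)r^{-1/2}\}^T$. The bound on $T$ gives $D_T=o(r^{-1/2})$. By Lemma 2 and (20),
$$\ell_T\le Cr^{-1/2}D_T^2\ \text{ on }S_0,\qquad \ell_T\ge c\,\varepsilon_1D_T^2\ \text{ on }S_1 .$$
The threshold $t_n=nr^{-1/2}D_T^2\log r$ separates the two sets.

For part 3, part 1 allows us to assume that $T>\frac12(\lambda-\frac12)r^{1/2}\log r$. Then $\delta_T\to\infty$ on $S_1$, so Lemma 2 gives $\ell_T\ge c\varepsilon_1^3$ there.

If $T=o(r)$, Lemma 3 gives $\ell_T\le Cr^{-1}$ on $S_0$. So $t_n=nr^{-1}\log r$ works when $\vartheta<1/3$. Under Condition 3 and with $T=o(r^{3/2})$, Lemma 3 gives $\ell_T\le Cr^{-3/2}$ on $S_0$. So $t_n=nr^{-3/2}\log r$ works for every $\vartheta<1/2$.

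### D.3 The examples

Take a nearly square planar grid, cut into two halves that serve as the clusters. A fraction $1-o(1)$ of the neighborhoods lie within one half.

*Null genes.* Fix $\phi_1=m_\phi+1$. Perturb the probabilities that $\mathrm{NB}(1,\phi_1)$ assigns to $0,1,2,3,4$ by
$$\theta_3(-1,3,-3,1,0)+\theta_4(1,-4,6,-4,1).\tag{21}$$
Here $\theta_4>0$ is a small constant, and $|\theta_3|$ is small relative to $\theta_4$. The result is a probability law with unchanged mean and variance.

Under the negative binomial law, $R$ is a likelihood ratio, so $\mathbb EP_m=0$ for $m\ge1$. With $V=1+\phi_1$, the perturbed law therefore has
$$\Gamma=3\theta_3V^{-3/2},\qquad \mathbb EP_4=24\theta_4V^{-2}+O(|\theta_3|)\ge c .$$
Give all null genes this law. Theorems 2 and 3 hold along arbitrary sequences of samples, so they apply uniformly over these genes. Let $c_0$ be the resulting constant.

*Strong SVGs with small statistics.* Give each SVG the law $\mathrm{NB}(1\pm\theta,m_\phi+\theta)$ on the two halves, for a small constant $\theta>0$. Then $\Delta_j\to\theta^2$. So Condition 2 holds for every $\vartheta$, and $\hat\phi=m_\phi$.

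The ratio $R$ is now a negative binomial likelihood ratio. No mixture has a higher likelihood than the empirical law $\hat f$, and $\bar x$ maximizes the homogeneous likelihood. Writing $f_0$ for the mass function of $\mathrm{NB}(1,m_\phi)$, we obtain for every $L$
$$\sup_T\ell_T\le2\sum_{x\le L}\hat f(x)\log\hat f(x)-\frac2n\sum_i\log f_0(x_i).$$
Both terms converge uniformly over genes, by Whittle's first inequality. Letting $L\to\infty$ bounds the limit by twice the Kullback–Leibler divergence of the pooled law from $f_0$. This divergence tends to zero with $\theta$. Fix $\theta$ so that $\sup_T\ell_T<c_0/2$ on $S_1$. The ranking is then reversed as soon as the null genes have escaped.

*Part 2.* Take $\theta_3\ne0$ fixed, with the sign for which the leading weight is attained. Theorem 2 gives
$$T_{c_0}\sim(\lambda-\tfrac12)r^{1/2}\log r$$
if that weight is below $1/2$. If it equals $1/2$, Theorem 3 gives the same formula with $\lambda-\frac14$. Condition 3 holds in both cases.

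*Part 4.* By part 2, we may assume that the leading weight exceeds $1/2$.

If $T/r^{3/2}\to\infty$, take $\theta_3>0$ fixed. Condition 3 holds, and Theorem 3 gives $T_{c_0}=O(r^{3/2})$.

If $T/r\to\infty$, take $\theta_3=L_nr^{-1/4}$. Here $L_n\to\infty$ so slowly that $\theta_3\to0$ and $L_n^2r=o(T)$. The vanishing-skewness case of Theorem 3 gives $T_{c_0}=O(L_n^2r)=o(T)$.

Finally, let $\vartheta>1/3$ and $T/(r^{1/2}\log r)\to\infty$. The preceding case handles those $n$ with $T>r\log r$, so assume that $T\le r\log r$. For the null genes take $\theta_3=0$. Then $\gamma^2=o(\varepsilon)$, and Lemma 2 gives $\ell_T\ge c\,r^{-1}$.

For the SVGs, use $\mathrm{NB}(1\pm\theta,\phi_1)$ with $\theta^2=2r^{-1/2-\vartheta}$, perturbed by (21) with a fixed $\theta_3>0$. These genes satisfy Condition 2. They have $\varepsilon\asymp r^{-\vartheta}$, and $\gamma$ is bounded below by a positive constant. Since $T=o(r^{3\vartheta})$, Theorem 3 gives $\ell_T=O(r^{-3\vartheta})=o(r^{-1})$. The ranking is again reversed. ∎
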